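# Rounding Gauged Variational Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field bound on the partition function comes with a distribution that achieves it, and this distribution can be rounded to a configuration of large weight. The gauged mean-field (G-MF) and gauged belief propagation (G-BP) bounds of Ahn, Chertkov and Shin are instead achieved in a transformed model. We ask whether they can be rounded in the original one. If the gauge is joined to the identity by a path along which all factors stay positive, an explicit local Markov process transports samples exactly and loses nothing in the bound. For an arbitrary feasible gauge, we prove that rounding is PPADS-complete, already for binary variables, bounded degree and strictly positive factors. It is therefore at least as hard as finding a Nash equilibrium, but not NP-hard unless NP = coNP. We also show that sampling can require breaking a hash function even when the G-BP bound has exponentially small relative error.

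## 1 Introduction

Variational inference in a graphical model (GM) usually delivers both a number and a distribution. For mean-field (MF), the number is a lower bound on $\log Z$, and its error is the KL divergence from a product distribution to the model. One can sample that distribution, or round it to a configuration whose weight is at least the average weight promised by the bound.

Gauge transformations [1], like holographic transformations [2], change the factors of a GM without changing $Z$. Ahn, Chertkov and Shin [3] obtain the G-MF and G-BP bounds by optimizing over gauges that keep every factor non-negative. Later work developed gauged upper bounds [4] and connections with stable polynomials [5]. These results concern the number $Z$. Gauge matrices can have negative entries, so a state of the transformed model has no evident meaning in the original model. This raises our question: *when a gauge proves that heavy configurations exist, can one find such a configuration?*

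The closest earlier results treat particular transformations. Couplings convert samples between the spin, random-cluster and subgraph representations of the Ising model [6, 7, 8, 9], and a general form of such couplings appears in [10]. Molkaraie [11] maps local marginals between Fourier-dual models. We know of no earlier treatment of arbitrary feasible gauges.

**Contribution.** Our main result, Theorem 2, determines the complexity of rounding a G-BP bound: it is complete for the class PPADS [12, 13]. Finding a Nash equilibrium of positive index was recently shown complete for the same class [14]. The main new tool is a simulation of gauges on large alphabets by independent $2\times2$ gauges, preserving non-negativity both before and after the transformation.

Three further results accompany it. Theorem 1 rounds G-MF and G-BP along any path of positive gauges. Theorem 3 shows that near-exactness of G-BP does not make sampling easy, under a cryptographic assumption. Theorem 4 applies our upper-bound argument to Papadimitriou's Equal Sums problem.

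## 2 Preliminaries

### 2.1 Graphical model

A Forney-style GM on a graph $(\mathcal V,\mathcal E)$ has a variable on each of its $m$ edges. Each vertex $a$ has a factor $f_a(x_a)$ depending on the incident variables. Set
$$w(x)=\prod_{a}f_a(x_a),\qquad Z=\sum_x w(x),\qquad p=w/Z .$$
Variables are binary and factors non-negative unless stated otherwise. For every distribution $\nu$, with entropy $\mathcal H(\nu)$,
$$\mathbb E_\nu\log w+\mathcal H(\nu)=\log Z-\mathrm{KL}(\nu\|p).\tag{1}$$

### 2.2 Gauge transformation

A gauge $\mathcal G$ assigns to each edge $\{a,b\}$ two matrices with $G_{ab}^\top G_{ba}=I$. The transformed factors are
$$f_{a,\mathcal G}(x_a)=\sum_{x'_a}f_a(x'_a)\prod_{b\in\partial a}G_{ab}(x_{ab},x'_{ab}).$$
We describe this as applying $G_{ab}$ to the corresponding *leg* of $f_a$. The transformed weights $w_{\mathcal G}$ also sum to $Z$. The gauge is *feasible* if all transformed entries are non-negative, and *positive* if they are all strictly positive.

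For a feasible gauge, put $p_{\mathcal G}=w_{\mathcal G}/Z$. The G-MF objective at a product distribution $q$ is
$$L(q,\mathcal G)=\mathbb E_q\log w_{\mathcal G}+\mathcal H(q)\le\log Z .$$
G-BP takes $q$ to be the point mass at $0$. This gives the bound $Z_{\mathcal G}:=w_{\mathcal G}(0)\le Z$.

### 2.3 Total search problems

An instance of SINK consists of circuits $\mathrm{next},\mathrm{prev}:\{0,1\}^n\to\{0,1\}^n$. There is an arc $u\to v$ when $u\ne v$, $\mathrm{next}(u)=v$ and $\mathrm{prev}(v)=u$. A *source* has an outgoing arc but no incoming arc, and a *sink* has an incoming arc but no outgoing arc. Given a source, one must find a sink.

PPADS is the class of search problems reducible to SINK in polynomial time [12, 13]. It contains PPAD, for which two-player Nash equilibrium is complete [15]. Its problems always have solutions, so none is NP-hard unless NP = coNP [16].

## 3 Rounding gauged bounds

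### 3.1 Gauges on a positive path

The algorithms of [3] use logarithmic barriers to keep factors positive. For a strictly positive GM, a continuous ascent of this kind traces a path of positive gauges starting at the identity. We show how to run such a path backwards on samples.

Let $\mathcal G(t)$, $0\le t\le1$, be a piecewise $C^1$ path of positive gauges from the identity to $\mathcal G$. Write $f^t_a$ for the factors along it. For each edge $e=\{a,b\}$, fix an order of its endpoints and put $X_e=\dot G_{ab}G_{ab}^{-1}$. Let $x^e$ be $x$ with bit $e$ flipped, and define
$$r_e(x,t)=X_e(x_e,1-x_e)\frac{f^t_a(x^e_a)}{f^t_a(x_a)}-X_e(1-x_e,x_e)\frac{f^t_b(x^e_b)}{f^t_b(x_b)} .$$

> **Algorithm 1: Gauge transport**
>
> 1. **Input:** the path $\mathcal G(t)$ and a configuration $x$.
> 2. Let $t$ decrease from $1$ to $0$, flipping each bit $x_e$ at rate $\max\{r_e(x,t),0\}$.
> 3. **Output:** the final configuration.

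Let $\Pi$ be the Markov kernel of this algorithm. Let $R_{\max}$ bound the ratio of two entries of any one factor $f_a^t$, and put $\ell=\sum_e\int_0^1\max_{i,j}|X_e(i,j)|\,dt$.

**Theorem 1.** *We have $p_{\mathcal G}\Pi=p$. For every product distribution $q$,*
$$\mathrm{KL}(q\Pi\|p)\le\log Z-L(q,\mathcal G),\qquad \mathbb E_{q\Pi}\log w\ge L(q,\mathcal G)-m\log2 .$$
*The process can be simulated with $2R_{\max}\ell$ local updates in expectation.*

The proof is in Appendix A. Along such a path, G-MF is thus dominated by an ordinary variational bound for the original model, with trial distribution $q\Pi$. Choosing jump rates as the positive part of a current goes back to Bell [17]. The use of positive paths parallels the path method for shift equivalence of matrices [18].

### 3.2 Arbitrary feasible gauges

Since $Z\ge Z_{\mathcal G}$, the following problem always has a solution.

> **ROUND.** Given a binary GM with rational factor tables and a feasible rational gauge with $Z_{\mathcal G}>0$, find $x$ with $w(x)\ge2^{-m}Z_{\mathcal G}$.

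The conditions on the input can be checked in polynomial time. The factor $2^{-m}$ is best possible. To see this, consider the *Hadamard gauge*, which has
$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$
at one end of each edge and $H/2$ at the other. If all factors equal $1$, it gives $Z_{\mathcal G}=2^m$, while every weight is $1$.

**Theorem 2.** *ROUND is PPADS-complete. Moreover, there is an absolute constant $D$ such that, for every fixed integer $c\ge1$, hardness holds under all of the following conditions:*

- *the graph is simple and has maximum degree at most $D$;*
- *all factors are strictly positive before and after the transformation;*
- *the output need only satisfy $w(x)\ge2^{-m^c}Z_{\mathcal G}$.*

Membership is proved in Appendix B. Applying the gauge one edge at a time turns the invariance of $Z$ into a flow, which is then followed as in the involution principle of Garsia and Milne [19].

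Hardness is proved in Appendix C. A reversible circuit [20] gives a GM that counts sinks in one gauge and sources in another. The required subtractions are made non-negative by Tseitin's parity contradiction [21]. This GM has twelve states per edge, and the simulation lemma makes it binary.

The proof has two further consequences. If a fixed finite set of algebraic gauge entries is allowed, then finding *any* configuration of nonzero weight is PPADS-hard, although G-BP certifies that one exists. Also, no polynomial-time sampler can meet the guarantees of Theorem 1 for all positive gauges unless PPADS is solvable in randomized polynomial time.

## 4 Results for Fourier gauges

Theorem 2 does not require the bound to be tight, so one might hope that a tight bound makes inference easy. To test this, let $A$ be a binary matrix with $r$ rows and columns $A_{ij}$, for $i\in[n]$ and $j\in[b]$. Consider
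$$h_A:[b]^n\to\mathbb F_2^r,\qquad h_A(u)=\sum_iA_{i,u_i}.$$
This is the syndrome-based compression function of Augot, Finiasz and Sendrier [22]. Put $\varepsilon=2^rb^{-n}$. For example, $b=16$ and $r=3n$ give $\varepsilon=2^{-n}$.

**Theorem 3.** *From $A$ one can construct in polynomial time, for fixed $b$, a binary GM of degree at most $\max\{b,4\}$ for which the Hadamard gauge is feasible and the following hold.*

1. *For uniformly random $A$, we have $Z_{\mathcal G}\le Z\le(1+\sqrt\varepsilon)Z_{\mathcal G}$ with probability at least $1-\sqrt\varepsilon$.*
2. *For every $A$, a sample from any distribution within total variation distance $1/2$ of $p$ yields a collision of $h_A$ with probability at least $1/2-\varepsilon$.*

If $h_A$ is collision resistant, then $p$ is hard to sample even though $p_{\mathcal G}$ is almost a point mass. The first part is the calculation behind the leftover hash lemma [23], and the phenomenon is analogous to lattice smoothing [24].

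The membership argument also applies to some gauges of exponential size. In Equal Sums, one is given positive integers $a_1,\dots,a_n$ with total less than $N=2^n-1$, and must find two distinct subsets with equal sums. Papadimitriou [12] placed this problem in the pigeonhole class PPP, which contains PPADS.

Pairs of subsets with equal sums are counted by a GM with a single edge, carrying the difference of the sums modulo $N$. The complex Fourier gauge makes both factors non-negative. Its G-BP bound is $4^n/N$, which exceeds the number $2^n$ of trivial pairs.

**Theorem 4.** *Equal Sums is in PPADS. In particular, it is not PPP-complete unless PPP = PPADS.*

Both theorems are proved in Appendix D.

## 5 Conclusion and future research

A gauged bound reached along a short, well-conditioned positive path comes with an efficient sampler for the original model. A general gauged bound is an existence proof, and making it constructive is exactly as hard as PPADS.

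Our constant $D$ is very large, and the gauges in Theorem 2 are not claimed to be optimal. We leave open whether ROUND is hard at degree three, and what its complexity is when G-BP is exact.

## Appendix A. Proof of Theorem 1

The gauge constraint gives $\dot G_{ba}=-X_e^\top G_{ba}$. Differentiate $p_t=\prod_af^t_a/Z$, recalling that $Z$ is constant. The diagonal entries of $X_e$ cancel between the two ends of $e$, leaving
$$\dot p_t(x)=\sum_eJ_e(x),\qquad J_e(x)=p_t(x)\,r_e(x,t).$$
The definition of $r_e$ shows that $J_e(x^e)=-J_e(x)$.

Suppose the process has law $p_t$. The net rate at which probability enters $x$ is then
$$\sum_e\big(J_e(x^e)^+-J_e(x)^+\big)=-\sum_eJ_e(x)=-\dot p_t(x).$$
Thus $\tau\mapsto p_{1-\tau}$ solves the forward equation of the process. This is a finite linear system with bounded coefficients, so its solution is unique. Hence $p_{\mathcal G}\Pi=p$.

Data processing and (1) give
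$$\mathrm{KL}(q\Pi\|p)\le\mathrm{KL}(q\|p_{\mathcal G})=\log Z-L(q,\mathcal G).$$
Applying (1) again, with $\mathcal H(q\Pi)\le m\log2$, gives the second inequality.

Finally, $|r_e|\le2R_{\max}\max_{i,j}|X_e(i,j)|$. The process can be simulated by thinning Poisson clocks with these rates, which ring $2R_{\max}\ell$ times in expectation. ∎

## Appendix B. Proof of Theorem 2: membership

The *excess* of a node in a flow network is its outflow minus its inflow.

**Lemma 1.** *Consider a loopless network with nodes named by strings of polynomial length and with integer flows, possibly negative. Suppose the arcs at any node, and their flows, can be listed in polynomial time. Given a node $o$ of positive excess, finding a node of negative excess is in PPADS.*

*Proof.* Reverse the arcs of negative flow. Split each arc of flow $\phi$ into $\phi$ unit arcs, each named by the arc and an index. At every node, number the incoming unit arcs and the outgoing unit arcs lexicographically. Declare the $i$th outgoing one to be the successor of the $i$th incoming one whenever both exist. Successors and predecessors are computable in polynomial time.

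A unit arc with no successor enters a node of negative excess. The last outgoing unit arc at $o$ has no predecessor. If it has no successor either, we are done. Otherwise it is a source of a SINK instance on the unit arcs, in which unused strings are isolated. Any sink gives the required node. ∎

Order the edges of the GM, and let $w_k$ be the possibly signed weights obtained by gauging only the first $k$ edges. Then $w_0=w$ and $w_m=w_{\mathcal G}$. For each assignment $x_{-k}$ to the edges other than $k$, the gauge constraint gives
$$\sum_{x_k}w_k(x)=\sum_{x_k}w_{k-1}(x).\tag{2}$$
Multiply all weights by $2^m$ times the product of all denominators in the input. The weights become integers of polynomial length, and $\theta=2^{-m}w_m(0)$ becomes a positive integer.

Create nodes $(k,x)$ for $0\le k\le m$, and a hub for each pair $(k,x_{-k})$ with $k\ge1$. Send flow $w_k(x)$ from $(k,x)$ to this hub, and flow $w_{k-1}(x)$ from the hub to $(k-1,x)$. By (2), all hubs have excess zero. So do all nodes $(k,x)$ with $0<k<m$.

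Next, attach the binary tree of prefixes whose leaves are the nodes $(0,x)$. A prefix of length $j\ge1$ sends $(\theta-1)2^{m-j}$ to its parent. The root sends $(\theta-1)2^m$ to $(m,0)$. The only excesses that can be nonzero are now the following.

| Node | Excess |
|---|---|
| $(m,0)$ | $2^m$ |
| $(m,x)$ with $x\ne0$ | $w_m(x)\ge0$ |
| $(0,x)$ | $\theta-1-w_0(x)$ |

A node of negative excess therefore gives $x$ with $w_0(x)\ge\theta$. Lemma 1 completes the proof. ∎

## Appendix C. Proof of Theorem 2: hardness

In a non-negative model, call a configuration a *solution* if its weight is positive. Parallel edges are allowed until Section C.5. Edges will be oriented, and we specify a gauge by its matrix at the tail. The matrix at the head is the inverse transpose.

### C.1 A reversible circuit

Take a SINK instance. Modify its circuits so that $\mathrm{next}(u)=u$ when $u$ has no outgoing arc, and $\mathrm{prev}(u)=u$ when $u$ has no incoming arc. Then
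$$\mathrm{prev}(\mathrm{next}(u))\ne u\iff u\text{ is a sink},\qquad \mathrm{next}(\mathrm{prev}(v))\ne v\iff v\text{ is a source}.$$

Build a circuit $U$ of NOT, CNOT and Toffoli gates on two $n$-bit registers $u,z$ and some work bits. When the work bits start at zero, it performs $z\leftarrow z\oplus\mathrm{next}(u)$, then $u\leftarrow u\oplus\mathrm{prev}(z)$, and then swaps the registers. It uncomputes the work bits after each step. Thus
$$U(u,0,0)=\big(\mathrm{next}(u),\ u\oplus\mathrm{prev}(\mathrm{next}(u)),\ 0\big),$$
$$U^{-1}(v,0,0)=\big(\mathrm{prev}(v),\ v\oplus\mathrm{next}(\mathrm{prev}(v)),\ 0\big).$$
Call the lines of the first register *free*. Call a string *clean* if it vanishes on all other lines. Computations with clean input and unclean output correspond to sinks. Those with clean output and unclean input correspond to sources.

Form a graph with a vertex for each gate, and a start and an end vertex for each line. Its edges are the wire segments, oriented forward. By inserting cancelling pairs of CNOT gates, we may assume that it is connected. Its degree is at most six.

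Define three models on this graph, with entries in $\{0,1\}$. In each, a gate vertex carries the indicator that the gate acts correctly. In $F$, the start vertices of non-free lines force the value $0$. In $B$, their end vertices do so. In $C$, both do. All other start and end factors equal $1$.

### C.2 Gauging a computation to a single solution

Write $F_a(x,y)$, where $x$ lists the incoming values and $y$ the outgoing values. The sum $n_a=\sum_yF_a(x,y)$ does not depend on $x$. It is $2$ at the start of a free line and $1$ elsewhere.

Add a third state $*$. An empty tuple counts both as containing no $*$ and as being all $*$. Define
$$F^+_a(x,y)=\begin{cases}F_a(x,y)&\text{if neither }x\text{ nor }y\text{ contains }*,\\ n_a&\text{if }x\text{ contains }*\text{ and }y\text{ is all }*,\\0&\text{otherwise.}\end{cases}$$
Forward induction shows that no solution of $F^+$ contains $*$. Hence $F^+$ and $F$ have the same solutions.

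Let $F^\sharp$ be the transform of $F^+$ by the following tail matrix $W$, with states ordered $0,1,*$:
$$W=\begin{pmatrix}1&0&0\\0&1&0\\1&1&1\end{pmatrix},\qquad W^{-\top}=\begin{pmatrix}1&0&-1\\0&1&-1\\0&0&1\end{pmatrix}.$$
To compute $F^\sharp_a$, first apply $W$ to the outgoing legs. There are two cases.

- If $y$ is not all $*$, the result is non-negative and vanishes whenever $x$ contains $*$. Applying $W^{-\top}$ to the incoming legs leaves it unchanged.
- If $y$ is all $*$, the result is the constant $n_a$. Applying $W^{-\top}$ turns it into $n_a\mathbf 1[x\text{ is all }*]$.

So $F^\sharp$ is non-negative. By backward induction, its only solution is the all-$*$ configuration. Let $R$ be the model whose factor at $a$ is $n_a$ on the all-$*$ assignment and zero elsewhere.

Reversing the orientation defines $B^+$, $B^\sharp$ and $R'$ in the same way. In the original orientation, the tail matrix $W^\top$ takes $B^\sharp$ to $B^+$. The tail matrix $\rho_eI$ takes $R'$ to $R$, where $\rho_e=2$ on free lines and $\rho_e=1$ elsewhere. Finally, extend $C$ by zero to three states.

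### C.3 Subtracting models

The direct sum $f\oplus h$ uses the disjoint union of the two alphabets. Its factor at $a$ is $f_a$ if all incident states lie in the first alphabet, $h_a$ if all lie in the second, and zero otherwise. Since the graph is connected, a configuration of nonzero weight uses a single summand.

Fix a vertex $o$. Put $\sigma_o=-1$ and $\sigma_a=1$ for $a\ne o$, and write $-h$ for the model with factors $\sigma_ah_a$.

Suppose $f$ is non-negative and each entry of $h$ is either zero or the corresponding entry of $f$. Give each edge an extra bit $t_e$, and define the non-negative model
$$(f\ominus h)_a(x_a,t_a)=f_a(x_a)+\sigma_a(-1)^{\sum_{e\ni a}t_e}h_a(x_a).$$

**Lemma 2.** *A configuration $x$ extends to a solution of $f\ominus h$ if and only if it is a solution of $f$ and not of $h$. An extension can be found in polynomial time.*

*Proof.* If $f_a(x_a)=0$, then the new factor at $a$ vanishes. If $x$ is a solution of $h$, an extension requires $\sigma_a(-1)^{\sum_{e\ni a}t_e}=1$ at every vertex. Multiplying these equations gives $-1=1$.

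In the remaining case, $x$ solves $f$ and $h_{a^*}(x_{a^*})=0$ for some $a^*$. Let $t$ be the indicator of a path from $o$ to $a^*$, empty if they coincide. The equation then holds at every vertex other than $a^*$, so all factors are positive. ∎

Now define two non-negative models with twelve states per edge:
$$f=(F^+\ominus C)\oplus(B^\sharp\ominus R'),\qquad g=(B^+\ominus C)\oplus(F^\sharp\ominus R).$$
By Lemma 2, neither second summand has a solution. Therefore **every solution of $f$ reveals a sink, and the given source yields a solution of $g$.**

These models are gauge equivalent. Using $3\times3$ blocks, put
$$J=\begin{pmatrix}I&I&0&0\\I&-I&0&0\\0&0&I&I\\0&0&I&-I\end{pmatrix},\qquad \Delta_e=\begin{pmatrix}0&0&W^\top&0\\0&I&0&0\\W&0&0&0\\0&0&0&\rho_eI\end{pmatrix}.$$
By Section C.2, the gauge $\Delta_e$ takes
$$F^+\oplus(-C)\oplus B^\sharp\oplus(-R')\quad\text{to}\quad B^+\oplus(-C)\oplus F^\sharp\oplus(-R).$$
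Applying $J$ to every leg of these two models gives $f$ and $g$, respectively. Set $\Gamma_e=J\Delta_eJ^{-1}$. Since $J^\top=J$ and $J^2=2I$, we have $\Gamma_e^{-\top}=J\Delta_e^{-\top}J^{-1}$. Hence the gauge $\Gamma_e$ takes $f$ to $g$.

Only two matrices $\Gamma_e$ occur. Both are symmetric, and
$$\Gamma_e\mathbf 1=(W^\top\mathbf 1,\ W^\top\mathbf 1,\ W\mathbf 1,\ W\mathbf 1)>0 .$$

### C.4 Simulating a gauge by binary gauges

For $\mu>0$, let
$$N(\mu)=\frac12\begin{pmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{pmatrix}.$$
This matrix fixes $(1,1)^\top$ and multiplies $(1,-1)^\top$ by $\mu$. Also $N(\mu)^{-\top}=N(1/\mu)$.

**Lemma 3.** *Let $\Gamma$ be an invertible rational $k\times k$ matrix with $\Gamma\mathbf 1>0$ and $\Gamma^\top\mathbf 1>0$. There are positive algebraic numbers $\mu_1,\dots,\mu_d$ and non-negative rational $2^d\times k$ matrices $P,Q,P',Q'$ with the following properties, where $G=\bigotimes_vN(\mu_v)$.*

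1. *$GP=P'\Gamma$ and $G^{-\top}Q=Q'\Gamma^{-\top}$.*
2. *If row $X$ of $Q$ is nonzero, then the rows $X$ of $P$ and $Q$ are positive multiples of the same standard basis vector.*
3. *For each $j$, there is a $Y$ such that the rows $Y$ of $P'$ and $Q'$ are positive multiples of $e_j$.*

*Proof.* We first embed $\Lambda=\Gamma^{-1}$ in a positive definite convolution, and then realize that convolution by independent bits.

Choose $\eta>0$ such that every row vector within $\eta$ of $\mathbf 1^\top$, in the maximum norm, has entrywise positive product with both $\Gamma$ and $\Gamma^\top$. Choose an integer $s\ge2(1+\max|\Lambda_{ij}|)/\eta$.

Let $\Omega=\mathbb F_2^{2ks}$. Partition its standard basis into sets $S_1,\dots,S_k,T_1,\dots,T_k$ of size $s$, and put $S=\bigcup S_i$ and $T=\bigcup T_j$. Let $\Omega_0$ be the subgroup of vectors with an even number of ones in the $S$-coordinates, and let $\Omega_1$ be its complement. Thus $T\subset\Omega_0$ and $S\subset\Omega_1$. Define
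$$\kappa(x)=\begin{cases}M+M_0\mathbf 1[x=0]&x\in\Omega_0,\\ \Lambda_{ij}&x\in S_i+T_j,\\1&x\in\Omega_1\setminus(S+T),\end{cases}$$
with integers $M_0>\sum_{x\in\Omega_1}|\kappa(x)|$ and $M\ge M_0/(s\eta)$.

The indicator of a subgroup has non-negative Fourier coefficients. Consequently, for all $\xi\in\Omega$,
$$\hat\kappa(\xi):=\sum_x\kappa(x)(-1)^{\xi\cdot x}\ge M_0-\sum_{x\in\Omega_1}|\kappa(x)|>0 .$$

Let $K(x,x')=\kappa(x+x')$, and set
$$Q_0(x,i)=\frac{\mathbf 1[x\in S_i]}s,\qquad P'_0(x,j)=\frac{\mathbf 1[x\in T_j]}s,\qquad P_0=KP'_0\Gamma,\qquad Q'_0=KQ_0\Gamma^\top .$$
Entry $j$ in row $x$ of $KP'_0$ is the average of $\kappa(x+t)$ over $t\in T_j$. There are three cases.

- If $x\in S_i$, this row is row $i$ of $\Lambda$. So row $x$ of $P_0$ is $e_i$.
- If $x\in\Omega_0$, its entries are $M+(M_0/s)\mathbf 1[x\in T_j]$. After division by $M$, the row is within $\eta$ of $\mathbf 1^\top$.
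- If $x\in\Omega_1\setminus S$, then $x+t\in S+T$ forces $x$ to have exactly two ones in the $T$-coordinates, one of them at $t$. So $\kappa(x+t)=1$ for all but at most two $t\in T$, and the row is within $\eta$ of $\mathbf 1^\top$.

Hence $P_0\ge0$.

The same three arguments apply to $KQ_0$, for $x\in T_j$, $x\in\Omega_1$ and $x\in\Omega_0\setminus T$, respectively. In the first case the row is column $j$ of $\Lambda$, transposed. So $Q'_0\ge0$, and row $x$ of $Q_0'$ is $e_j$ for $x\in T_j$.

Now take one bit $X_v$ for each nonzero $v\in\Omega$, and define the surjection $\pi(X)=\sum_vX_vv$. Expand
$$\log\hat\kappa(\xi)=\sum_{v\in\Omega}c_v(-1)^{v\cdot\xi},$$
and put $\mu_v=e^{2c_v}$. By Fourier inversion, $\mu_v^{|\Omega|}$ is rational.

The matrix $G^{-1}$ multiplies the function $X\mapsto(-1)^{\xi\cdot\pi(X)}$ by
$$\prod_{v:\,v\cdot\xi=1}e^{-2c_v}=\hat\kappa(\xi)/\hat\kappa(0).$$
By linearity, $G^{-1}(\varphi\circ\pi)=(K\varphi)\circ\pi/\hat\kappa(0)$ for every function $\varphi$ on $\Omega$. Define, by composing row indices with $\pi$,
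$$P=P_0\circ\pi,\qquad Q=Q_0\circ\pi,\qquad P'=\hat\kappa(0)\,P'_0\circ\pi,\qquad Q'=\hat\kappa(0)^{-1}Q'_0\circ\pi .$$
Since $G$ is symmetric, property 1 follows. Property 2 follows from the rows in $S_i$, and property 3 from the rows in $T_j$. ∎

### C.5 Completing the reduction

Apply Lemma 3 to the two matrices $\Gamma_e$. Replace each edge by the corresponding bundle of binary edges. Define $\tilde f$ by applying $P$ to every tail leg of $f$ and $Q$ to every head leg.

By property 1, the binary gauges $N(\mu_v)$ take $\tilde f$ to the model $\tilde g$ obtained from $g$ using $P'$ and $Q'$. Both models are non-negative.

In a solution of $\tilde f$, every bundle selects a nonzero row of $Q$. Property 2 decodes this row to a state of the original edge. Each factor of $\tilde f$ is then a positive multiple of the factor of $f$ at the decoded states. So every solution of $\tilde f$ reveals a sink. By property 3, the known solution of $g$ gives a solution $Y$ of $\tilde g$.

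To make the graph simple, subdivide each binary edge by an equality factor. Use the same tail matrix on both halves, which leaves the equality factor unchanged, and extend $Y$ accordingly. The degrees are bounded by an absolute constant. All factors and gauge matrices belong to a fixed finite collection. This already proves the statement about algebraic gauges in Section 3.2, after the relabelling of $Y$ described below.

It remains to make the factors positive and the gauges rational. Choose rational constants $0<\alpha\le1\le\beta$ such that all positive entries of $\tilde g$ are at least $\alpha$, and all entries of $\tilde f$ are at most $\beta$. Let $n_0$ and $m$ be the numbers of vertices and edges of the final graph, and put
$$\delta=2^{-m^c-1}\Big(\frac{\alpha}{\beta+1}\Big)^{n_0}.$$

Add $\delta$ to every entry of $\tilde f$. All gauge matrices fix the all-ones vector, so every transformed entry also increases by $\delta$. Next replace each $\mu_v$ by a rational approximation $\mu_v'$, using $N(\mu'_v)$ at tails and $N(1/\mu'_v)$ at heads. Precision of $O(\log(1/\delta))$ bits changes each transformed entry by at most $\delta/2$. Both models are now strictly positive, and the transformed weight of $Y$ is at least $\alpha^{n_0}$.

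On each edge where $Y$ equals $1$, swap the two rows of both gauge matrices. This preserves the gauge constraint and relabels $Y$ as $0$. Hence $Z_{\mathcal G}\ge\alpha^{n_0}$.

A configuration that was not a solution of $\tilde f$ now has weight at most
$$\delta(\beta+1)^{n_0}<2^{-m^c}Z_{\mathcal G}.$$
Every permitted output therefore reveals a sink. All steps take polynomial time, which proves Theorem 2. ∎

For the statement about samplers in Section 3.2, take $c=2$. Every weight is at most $(\beta+1)^{n_0}\le2^{O(m)}Z_{\mathcal G}$. A distribution with $\mathbb E\log w\ge\log Z_{\mathcal G}-m\log2$ must therefore reveal a sink with probability $1-O(1/m)$.

## Appendix D. Proofs for Section 4

### D.1 Proof of Theorem 3

Use a grid with one vertex for each entry of $A$. The vertex in row $k$ and column $l$ has vertical variables $z,z'$ and horizontal variables $t,t'$. Its factor is the indicator of
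$$z'=z,\qquad t'=t+A(k,l)\,z\pmod2 .$$
Pin both ends of each row to $0$ with unary factors, and end each column with the constant factor $1$. At the top, join the $b$ columns of block $i$ to a vertex with factor
$$\varphi(z_i)=\#\{(j,j')\in[b]^2:\ e_j+e_{j'}=z_i\}.$$
The grid constraints have exactly one satisfying assignment for each $z$ with $Az=0$, and its weight is $\prod_i\varphi(z_i)$. Hence, by Cauchy–Schwarz,
$$Z=\#\{(u,u'):h_A(u)=h_A(u')\}\ge b^{2n}2^{-r}.$$
The configuration $z=0$ has weight $b^n$, and so has probability at most $\varepsilon$. Every other configuration of positive weight gives a collision, by choosing a pair $(j,j')$ in each block. This proves part 2.

The Hadamard gauge takes the indicator of a subspace to a positive multiple of the indicator of its orthogonal complement. It takes $\varphi$ to a positive multiple of $(\sum_j(-1)^{y_j})^2$. The gauge is therefore feasible.

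In the transformed model, each row carries one unconstrained bit $s_k$. Each column carries $0$ at the bottom and accumulates $A(k,l)s_k$ on the way up. It follows that
$$\frac Z{Z_{\mathcal G}}=\sum_{s\in\mathbb F_2^r}\ \prod_{i=1}^n\Big(\frac1b\sum_{j=1}^b(-1)^{s\cdot A_{ij}}\Big)^2 .$$
The term $s=0$ equals $1$. For $s\ne0$ and random $A$, the signs are independent and uniform, so the term has expectation $b^{-n}$. Thus $Z/Z_{\mathcal G}-1$ is non-negative with mean less than $\varepsilon$. Markov's inequality proves part 1. ∎

### D.2 Proof of Theorem 4

We need a nonzero $z\in\{-1,0,1\}^n$ with $a\cdot z=0$. Put $\psi(z)=2^{\#\{i:z_i=0\}}$. For $0\le s<N$, define
$$\Phi(s,z)=\frac{\psi(z)}N\cos\frac{2\pi s\,(a\cdot z)}N .$$
Since $|a\cdot z|<N$,
$$\sum_z\Phi(s,z)=\frac1N\prod_i\Big(2+2\cos\frac{2\pi sa_i}N\Big)\ge0,\qquad \sum_s\Phi(s,z)=\psi(z)\,\mathbf 1[a\cdot z=0].$$

For each $s$, distribute the flows $\Phi(s,z)$ from a root $o_s$ to leaves $(s,z)$ along the ternary tree of prefixes of $z$. For each $z$, collect these flows at a root $d_z$ along a balanced binary tree of intervals of $s$.

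In a tree of the first kind, each arc flow has a product formula, obtained by summing over the unspecified coordinates. In a tree of the second kind, it is the real part of a geometric sum. Both can be computed to polynomially many bits in polynomial time.

Add an arc of flow $2^n$ from $d_0$ to $o_0$. Now $o_0$ has excess $4^n/N-2^n>1$. The only nodes of negative excess are the $d_z$ with $z\ne0$ and $a\cdot z=0$. Every node has degree at most four.

Name the nodes by strings of a common polynomial length $\lambda$, and put $\gamma=2^{-\lambda-3}$. Deterministically replace each arc flow by an integer multiple of $\gamma$ within $\gamma$ of it. This changes each excess by at most $4\gamma$. To compensate, let each of the $2^\lambda$ strings send $4\gamma$ to $o_0$ through a new binary tree.

No new node has negative excess, and $o_0$ retains excess greater than $1/2$. Divide all flows by $\gamma$ and apply Lemma 1. ∎
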